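\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\krk}{\textsc{KrK-Picard}}

\title{Ascent by Diagonalization for\\ Kronecker Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal Point Processes (DPPs) model diverse subsets of $N$ items by means of a positive definite kernel. When this kernel is a Kronecker product, it can be learned with the \krk{} iteration of Mariet and Sra, whose main theorem says that the iterates stay positive definite and the log-likelihood never decreases. However, their proof rests on operator inequalities for the matrix geometric mean and on a block convex-concave procedure. We give a short proof that needs only the spectral theorem and the concavity of the scalar logarithm. In a suitable basis, an update multiplies each coordinate by a number $1+p-k$ with $p\ge0$ and $k<1$. Positivity is then immediate, and ascent reduces to a one-line scalar inequality.
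\end{abstract}

\section{Introduction}
Determinantal Point Processes (DPPs) are distributions over subsets that favor dissimilar items. They were introduced to describe fermions~\cite{macchi}, and have become a standard model for summarization and recommendation~\cite{kt}. The DPP on $\{1,\ldots,N\}$ with kernel $L\succ0$ draws the set $Y$ with probability
\[
  \mathcal P(Y)=\frac{\det(L_Y)}{\det(I+L)},
\]
where $L_Y$ is the principal submatrix of $L$ indexed by $Y$.

An unstructured kernel can be fitted to data by expectation-maximization (EM)~\cite{gkft}, by the Picard iteration~\cite{ms15}, or by minorization-maximization~\cite{kh23}, all at a cost cubic in $N$ per step. To lower this cost, Mariet and Sra~\cite{ms16} take $L=L_1\otimes L_2$ and update the two factors in turn. They prove that the resulting algorithm, \krk, preserves positive definiteness and never decreases the log-likelihood~\cite[Thm.~3.2]{ms16}.

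However, this guarantee is reached through several layers. The objective is first rewritten in the variable $S=L^{-1}$ and split into a concave and a convex part. The split requires the convexity of $S\mapsto\log\det(U^\top S^{-1}U)$. That fact is imported from~\cite[Lemma~2.3]{ms15}, where it is derived from the operator arithmetic-geometric mean inequality and an inequality for compressions of the matrix geometric mean. A block convex-concave procedure then gives ascent, a Jacobian computation identifies its steps with those of the algorithm, and the positivity of partial traces gives definiteness. We know of no other proof for \krk. Later work reuses the convex-concave technique for continuous DPPs~\cite{fb}, or builds other surrogates that lead to other algorithms~\cite{kh23,kh26}.

In contrast, we compare two consecutive iterates directly. A single congruence diagonalizes both, after which only scalar inequalities are needed. The two estimates we use are classical. One is the tangent bound for $\log\det(I+L)$, which Kawashima and Hino~\cite{kh23,kh26} also use to learn DPPs. The other is Jensen's inequality for the logarithm, the usual device behind EM~\cite{dlr,gkft}. What we add is the choice of coordinates in which these estimates suffice.

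\paragraph{Contributions.}
Our main contribution is a self-contained proof of the ascent theorem for \krk{} (Prop.~\ref{prop:pd} and Thm.~\ref{thm:ascent}). It uses no matrix means, no convexity lemma in $L^{-1}$, no derivatives and no auxiliary optimization problem. The same lines cover any number of factors and some step-sizes larger than $1$. For completeness, we also prove the complexity bounds of~\cite[Thm.~3.3]{ms16}, in a sharper form (Thm.~\ref{thm:cost}).

\section{Preliminaries}
All matrices are real. Let $N=N_1N_2$, and label the items by pairs $(j,s)$ with $1\le j\le N_1$ and $1\le s\le N_2$, in lexicographic order. An $N\times N$ matrix $X$ then consists of blocks $X_{(jl)}$ of size $N_2\times N_2$. The Kronecker product is given by $(A\otimes B)_{(jl)}=A_{jl}B$, and satisfies $(A\otimes B)(C\otimes D)=AC\otimes BD$.

\begin{defn}
The \emph{partial traces} of $X$ are $\Tr_1(X)=[\Tr X_{(jl)}]_{j,l=1}^{N_1}$ and $\Tr_2(X)=\sum_jX_{(jj)}$.
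\end{defn}

For any $N_1\times N_1$ matrix $R$ and invertible $N_2\times N_2$ matrix $T$, we have
\begin{equation}\label{eq:tr}
  \Tr_1\bigl((R\otimes T^{-1})\,X\,(R^\top\otimes T)\bigr)=R\,\Tr_1(X)\,R^\top,
\end{equation}
because block $(j,l)$ of the product on the left is $\sum_{b,c}R_{jb}R_{lc}\,T^{-1}X_{(bc)}T$. Our only other tool is the textbook simultaneous diagonalization of two quadratic forms.

\begin{prop}\label{prop:diag}
Let $A\succ0$, and let $B$ be symmetric of the same size.
\begin{enumerate}
\item[(i)] There are an invertible $R$ and a real vector $d$ with $A=RR^\top$ and $B=R\diag(d)R^\top$.
\item[(ii)] If $B\succ0$, then $\log\det B-\log\det A=\sum_j\log d_j\le\Tr\bigl(A^{-1}(B-A)\bigr)$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $A^{-1/2}BA^{-1/2}=O\diag(d)O^\top$ with $O$ orthogonal, and take $R=A^{1/2}O$. The trace in (ii) equals $\sum_j(d_j-1)$, and $\log x\le x-1$.
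\end{proof}

\section{Learning a Kronecker kernel}
Given training subsets $Y_1,\ldots,Y_n$, the log-likelihood of a kernel $L\succ0$ is
\[
  \phi(L)=\frac1n\sum_{i=1}^n\log\det L_{Y_i}-\log\det(I+L).
\]
Let $U_i$ consist of the columns of the identity indexed by $Y_i$, so that $L_{Y_i}=U_i^\top LU_i$, and put
\[
  \Theta=\frac1n\sum_{i=1}^nU_iL_{Y_i}^{-1}U_i^\top,\qquad \Delta=\Theta-(I+L)^{-1}.
\]
The subsets are arbitrary; an empty one contributes zero to both sums.

\subsection{The optimization algorithm}
For $L=L_1\otimes L_2$, \krk{}~\cite[Alg.~1]{ms16} alternates the updates
\begin{align}
  L_1'&=L_1+\Tr_1\bigl((I\otimes L_2^{-1})\,L\Delta L\bigr)/N_2,\label{eq:up1}\\
  L_2'&=L_2+\Tr_2\bigl((L_1^{-1}\otimes I)\,L\Delta L\bigr)/N_1,\label{eq:up2}
\end{align}
with $L$ and $\Delta$ recomputed after each one. (In~\cite{ms16} these updates are also written implicitly, as gradient equations. Our argument does not need that form; App.~\ref{app:implicit} checks that it defines the same iterates.)

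Relabeling each item $(j,s)$ as $(s,j)$, in the kernel and in the data, exchanges the two factors and the two partial traces, and leaves the likelihood unchanged. It is therefore enough to study~\eqref{eq:up1}.

\subsubsection{Positivity and ascent}
We first find coordinates in which the update is diagonal. Let $L_1,L_2\succ0$. For any square $R$ with $L_1=RR^\top$, set
\[
  W=R\otimes L_2^{1/2},\qquad P=W^\top\Theta W,\qquad K=W^\top(I+L)^{-1}W.
\]
Then $L=WW^\top$ and $L\Delta L=W(P-K)W^\top$, so~\eqref{eq:tr} with $T=L_2^{1/2}$ turns~\eqref{eq:up1} into
\begin{equation}\label{eq:white}
  L_1'=R\,\bigl(I+\Tr_1(P-K)/N_2\bigr)\,R^\top .
\end{equation}
In particular $L_1'$ is symmetric. By Prop.~\ref{prop:diag}(i) we may, and from now on do, \emph{choose $R$ so that the middle factor in~\eqref{eq:white} is a diagonal matrix} $\diag(d)$. Its entries are
\begin{equation}\label{eq:d}
  d_j=1+p_j-k_j,\qquad\text{where}\quad p_j=\Tr(P_{(jj)})/N_2,\quad k_j=\Tr(K_{(jj)})/N_2 .
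\end{equation}

\begin{prop}[Positivity]\label{prop:pd}
For every $j$ we have $p_j\ge0$ and $k_j<1$. Hence $d_j>0$ and $L_1'\succ0$.
\end{prop}
\begin{proof}
The numbers $p_j$ and $k_j$ are averages of diagonal entries of $P$ and $K$. We have $P\succeq0$ because $\Theta\succeq0$. The symmetric matrix $K$ is similar to $WKW^{-1}=L(I+L)^{-1}$, whose eigenvalues are less than $1$, so $K\prec I$.
\end{proof}

The same numbers control the two terms of the log-likelihood.

\begin{theorem}[Ascent; {\cite[Thm.~3.2]{ms16}}]\label{thm:ascent}
From any $L_1^{(0)}\succ0$ and $L_2^{(0)}\succ0$, the updates \eqref{eq:up1}--\eqref{eq:up2} produce positive definite factors $L_1^{(t)},L_2^{(t)}$, and $\phi\bigl(L_1^{(t)}\otimes L_2^{(t)}\bigr)$ is non-decreasing in $t$.
\end{theorem}
\begin{proof}
Positivity follows from Prop.~\ref{prop:pd} by induction. It remains to compare $L=WW^\top$ with
\[
  L'=L_1'\otimes L_2=WDW^\top,\qquad D=\diag(d)\otimes I .
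\]
For the normalizing term, Prop.~\ref{prop:diag}(ii) gives
\begin{equation}\label{eq:norm}
  \log\frac{\det(I+L')}{\det(I+L)}\le\Tr\bigl(K(D-I)\bigr)=N_2\sum_jk_j(d_j-1).
\end{equation}

For a nonempty $Y_i$, use Prop.~\ref{prop:diag}(i) to write $L_{Y_i}=CC^\top$ and $L'_{Y_i}=CEC^\top$ with $E$ diagonal. The matrix $Q=C^{-1}U_i^\top W$ satisfies
\[
  QQ^\top=I,\qquad QDQ^\top=E,\qquad Q^\top Q=W^\top U_iL_{Y_i}^{-1}U_i^\top W.
\]
Its rows are unit vectors, so by concavity of the logarithm
\[
  \log\frac{\det L'_{Y_i}}{\det L_{Y_i}}
  =\sum_r\log\Bigl(\sum_xQ_{rx}^2D_{xx}\Bigr)
  \ge\sum_{r,x}Q_{rx}^2\log D_{xx}
  =\sum_x(Q^\top Q)_{xx}\log D_{xx}.
\]
The average of $Q^\top Q$ over $i$ is $P$, so the right-hand side averages to $N_2\sum_jp_j\log d_j$.

Subtract~\eqref{eq:norm}, and then use $p_j\ge0$, $\log d_j\ge(d_j-1)/d_j$ and $p_j=d_j-1+k_j$:
\begin{equation}\label{eq:gain}
  \frac{\phi(L')-\phi(L)}{N_2}
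  \ge\sum_j\bigl(p_j\log d_j-k_j(d_j-1)\bigr)
  \ge\sum_j(1-k_j)\frac{(d_j-1)^2}{d_j}.
\end{equation}
Every term of the last sum is nonnegative by Prop.~\ref{prop:pd}.
\end{proof}

By~\eqref{eq:gain}, the increase is strict whenever an update changes its factor.

\paragraph{Generalization.}
For $L=L_1\otimes\cdots\otimes L_m$, move the factor to be updated to the front, and let the product of the others play the role of $L_2$ in~\eqref{eq:up1}. The proof applies unchanged. The case $N_2=1$ is the ascent theorem for the unstructured Picard iteration~\cite[Thm.~2.2]{ms15}.

One may also multiply the increment in~\eqref{eq:up1} by a step-size $a>0$. Then $d_j=1+a(p_j-k_j)$, and the coefficient $1-k_j$ in~\eqref{eq:gain} becomes $1/a-k_j$. Since $k_j\le\|L\|/(1+\|L\|)$, where $\|L\|$ is the largest eigenvalue of the current kernel, positivity and ascent both hold for
\[
  0<a<1+1/\|L\|.
\]
For the unstructured iteration, positivity in this range is in~\cite[Prop.~A.1]{ms15}. Outside this range, a step can preserve positivity and still decrease $\phi$~\cite[Thm.~A.10]{sra26}.

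\subsubsection{Complexity analysis}
The matrices $W$, $P$ and $K$ serve only in the analysis. For computation, apply~\eqref{eq:tr} with $R=L_1$ and $T=I$ to write~\eqref{eq:up1} as
\begin{equation}\label{eq:G}
  L_1'=L_1+L_1GL_1/N_2,\qquad G=\Tr_1\bigl(\Delta(I\otimes L_2)\bigr).
\end{equation}
As in~\cite{ms16}, we charge $\mathcal O(r^3)$ operations for an $r\times r$ eigendecomposition, and we do not count the storage of the training set. A \emph{stochastic} update uses one training subset in place of all $n$.

\begin{theorem}[Complexity]\label{thm:cost}
Let $N_1,N_2=\mathcal O(\sqrt N)$ and $\kappa=\max_i|Y_i|$. The updates \eqref{eq:up1}--\eqref{eq:up2} take $\mathcal O(n\kappa^3+N^{3/2})$ time, and their stochastic versions take $\mathcal O(\kappa^3+N^{3/2})$ time. Both need $\mathcal O(N+\kappa^2)$ space.
\end{theorem}

The proof, in App.~\ref{app:cost}, accumulates $G$ one subset at a time. Because $\kappa\le N$, these bounds imply those of~\cite[Thm.~3.3]{ms16}, which are
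\begin{itemize}
\item $\mathcal O(n\kappa^3+N^2)$ time and $\mathcal O(N^2)$ space for batch updates;
\item $\mathcal O(N\kappa^2+N^{3/2})$ time and $\mathcal O(N+\kappa^2)$ space for stochastic updates.
\end{itemize}

\section{Conclusion and future work}
We showed that a \krk{} update is, after a congruence, a diagonal rescaling by the numbers $1+p_j-k_j$. Its positivity and ascent then follow from elementary properties of the logarithm. The argument also certifies step-sizes below $1+1/\|L\|$. This threshold is close to $1$ for kernels of large norm, and it would be useful to know which conditions on the data justify the longer steps used in the experiments of~\cite{ms15,ms16}.

{\small
\begin{thebibliography}{10}
\bibitem{dlr} A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Royal Statistical Society B}, 39(1):1--38, 1977.
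\bibitem{fb} M.~Fanuel and R.~Bardenet. Nonparametric estimation of continuous DPPs with kernel methods. arXiv:2106.14210, 2021.
\bibitem{gkft} J.~Gillenwater, A.~Kulesza, E.~Fox, and B.~Taskar. Expectation-maximization for learning determinantal point processes. In \emph{NIPS}, 2014.
\bibitem{kh23} T.~Kawashima and H.~Hino. Minorization-maximization for learning determinantal point processes. \emph{Transactions on Machine Learning Research}, 2023.
\bibitem{kh26} T.~Kawashima and H.~Hino. Scalable learning of determinantal point processes with kernel-structured interactions. arXiv:2610.12829, 2026.
\bibitem{kt} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Foundations and Trends in Machine Learning}, 5(2--3), 2012.
\bibitem{macchi} O.~Macchi. The coincidence approach to stochastic point processes. \emph{Advances in Applied Probability}, 7(1):83--122, 1975.
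\bibitem{ms15} Z.~Mariet and S.~Sra. Fixed-point algorithms for learning determinantal point processes. In \emph{ICML}, 2015. arXiv:1508.00792.
\bibitem{ms16} Z.~Mariet and S.~Sra. Kronecker determinantal point processes. arXiv:1605.08374, 2016.
\bibitem{sra26} S.~Sra. GPT, the counterexample machine. arXiv:2608.29595, 2026.
\end{thebibliography}}

\appendix

\section{Implicit form of the updates}\label{app:implicit}
In~\cite{ms16}, the new inverse factor is also described as the solution $X$ of $\nabla f_1(X)=-\nabla g_1(L_1^{-1})$, where
\[
  f_1(X)=\log\det(X\otimes L_2^{-1}),\qquad g_1(X)=\phi(X^{-1}\otimes L_2)-f_1(X).
\]
Here $\nabla f_1(X)=N_2X^{-1}$. The derivative of $L_1\mapsto\phi(L_1\otimes L_2)$ in a symmetric direction $H$ is $\Tr(\Delta(H\otimes L_2))=\Tr(GH)$, and the derivative of $X\mapsto X^{-1}$ at $L_1^{-1}$ is $H\mapsto-L_1HL_1$. Thus $-\nabla g_1(L_1^{-1})=L_1GL_1+N_2L_1$, which equals $N_2L_1'$ by~\eqref{eq:G}. The equation therefore says exactly that $X^{-1}=L_1'$. The second factor follows by relabeling.

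\section{Proof of Thm.~\ref{thm:cost}}\label{app:cost}
Following~\cite[App.~B]{ms16}, we treat the two terms of $\Delta$ separately and diagonalize the second. The saving comes from never storing $\Theta$. Write $G=A-B$, where
\[
  A=\Tr_1\bigl(\Theta(I\otimes L_2)\bigr),\qquad B=\Tr_1\bigl((I+L)^{-1}(I\otimes L_2)\bigr).
\]

\paragraph{Computing $A$.}
We have $A_{jl}=\sum_{s,u}\Theta_{(j,s),(l,u)}(L_2)_{us}$. Start from $A=0$. For each $i$, form $L_{Y_i}$ from the entries of $L_1$ and $L_2$, and invert it. Then, for each ordered pair of items $x=(j,s)$ and $y=(l,u)$ in $Y_i$, add $(L_{Y_i}^{-1})_{xy}(L_2)_{us}/n$ to $A_{jl}$. Each subset takes $\mathcal O(\kappa^3)$ time and $\mathcal O(\kappa^2)$ reusable space.

\paragraph{Computing $B$.}
Write $L_1=V_1\diag(\lambda)V_1^\top$ and $L_2=V_2\diag(\mu)V_2^\top$ with $V_1,V_2$ orthogonal. Then $V_1\otimes V_2$ diagonalizes $(I+L)^{-1}(I\otimes L_2)$, with eigenvalues $\mu_s/(1+\lambda_j\mu_s)$. By~\eqref{eq:tr} with $R=V_1$ and $T=V_2^\top$,
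\[
  B=V_1\diag(\beta)V_1^\top,\qquad \beta_j=\sum_s\frac{\mu_s}{1+\lambda_j\mu_s}.
\]

Together with the two matrix products in~\eqref{eq:G}, the update of $L_1$ takes $\mathcal O(n\kappa^3+N_1^3+N_2^3)$ time and $\mathcal O(\kappa^2+N_1^2+N_2^2)$ space. The same holds for $L_2$ by relabeling, and a stochastic update is the case $n=1$. \qed

\end{document}
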